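# Memory–Accuracy Trade-offs for Streaming Risk Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a convex risk measure can be estimated from $n$ i.i.d. samples when only $s$ bits are kept between samples. For the Optimized Certainty Equivalent (OCE), a few stochastic approximation iterates are known to give the batch rate. We determine the cost of limited memory for three further classes of risk measures. For OCE risk conditional on one of $K$ scenarios, the minimax mean-squared error is $(1+K/s)/n$, up to logarithmic factors. For every spectral risk measure with a nonconstant Lipschitz spectrum, a constant number of registers gives the batch rate, and the unavoidable increase in asymptotic variance is $s^{-4}$, up to logarithmic factors. For Lipschitz law-invariant convex risk measures, the worst-case mean-squared error has the exact order $1/n+s^{-4}$. The first two lower bounds follow from a new bound on the Fisher information that a streaming estimator can retain.

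## 1 Introduction

Banks and insurers summarize a random loss by a risk measure, which is usually required to be coherent [1] or convex [2]. The loss distribution is rarely known, so the risk has to be estimated from samples. A batch estimator stores the samples and evaluates the risk of their empirical distribution. A streaming estimator updates a few numbers and discards each sample.

Ghosh, Prashanth and Jagannathan [3] study both approaches for the OCE risk [4],
$$\mathrm{oce}^\phi(X)=\inf_\xi\{\xi+\mathbb E\,\phi(X-\xi)\},$$
and obtain errors of order $n^{-1/2}$ for both. Streaming succeeds here for a specific reason: once the single number $e^*$ attaining the infimum is known, the risk is an ordinary expectation.

For other risk measures, the function to be averaged depends on the distribution through many numbers. It is not obvious that an estimator must remember them. Its output is a single number, and the stream allows it to relearn any of them as often as it likes. We show that forgetting them has a cost, and we compute that cost.

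**Our contributions.** The table gives the best mean-squared error (MSE) with $s$ bits, in the ranges of $n$ and $s$ stated in the theorems. Here $\tilde\Theta$ hides powers of $\log n$, and $\sigma^2$ is the asymptotic variance of the batch estimator.

| Risk measure | Best MSE with $s$ bits | Result |
|---|---|---|
| OCE, conditional on $K$ scenarios | $\tilde\Theta\big((1+K/s)/n\big)$ | Theorem 2 |
| Spectral, nonconstant Lipschitz spectrum | $\big(\sigma^2+\tilde\Theta(s^{-4})\big)/n$ | Theorem 3 |
| Lipschitz law-invariant convex, worst case | $\Theta(1/n+s^{-4})$ | Theorem 4 |

The main tool is Theorem 1. It concerns a scalar parameter whose score depends on $K$ unknown signs, which the stream keeps revealing. An $s$-bit estimator retains only about a fraction $s/K$ of the Fisher information, however long the stream is.

**Related work.** Batch estimation of OCE, spectral and general convex risk measures is studied in [3, 5, 6, 7, 8]. Stochastic approximation schemes exist for Conditional Value-at-Risk (CVaR) [9], shortfall risk [10] and OCE risk [3, 11]. For regular finite-dimensional minimization problems, one pass can attain the batch error including its constant [12]. None of these works bounds the necessary memory from below. Three other lines of work are closer to our lower bounds.

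(i) The elicitation complexity of a spectral risk measure grows with the number of CVaR levels that it mixes [13]. This restricts estimators that minimize a fixed loss. We allow arbitrary time-varying recursions.

(ii) Sketching a one-dimensional hinge loss at every threshold to accuracy $\epsilon$ takes space of order $\epsilon^{-1/2}$ [14]. The same exponent appears in Theorem 4. Our lower bound, however, concerns one number, specified in advance, and i.i.d. data.

(iii) Memory–sample trade-offs are known for collision probability [15], uniformity testing [16] and mean estimation [17]. The difficulty in our setting is that the hidden signs can be learned under both hypotheses being compared. Our Lemma 1 is a sparse, two-message variant of the correlation estimation bound of [18], and it uses the single-letterization method of [19]. The passage from this lemma to a stream, over many time scales, is new to our knowledge.

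## 2 Risk Measures and Streaming Estimators

Losses take values in $[0,1]$. We write $Pf$ for the expectation of $f$ under $P$, and assume $n\ge2$. The positive constants $c,C$ may change from line to line. They may depend on the functions $\phi$ and $w$ below, but not on $n$, $s$, $K$ or $P$.

**Definition 1.** Let $(Z,X)$ have law $P$, where $Z\in\{1,\dots,K\}$ is an observed scenario. The *conditional OCE risk* is
$$\mathrm{oce}^\phi_K(P)=\inf_{\xi\in\mathbb R^K}\mathbb E[\xi_Z+\phi(X-\xi_Z)]=\sum_z P(Z=z)\,\mathrm{oce}^\phi(X\mid Z=z).$$

The scenario may be a business line or a market state. The case $K=1$ is the OCE risk.

**Assumption 1.** The disutility $\phi$ is convex and differentiable, with $\phi(0)=0$ and $\phi'(0)=1$. On $[-1,1]$ it is $\mu$-strongly convex and $L$-smooth.

This is a local version of the curvature assumptions in [3]. It covers entropic risk and mean-variance risk.

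**Definition 2.** A *spectrum* is a nondecreasing function $w\ge0$ on $[0,1]$ with integral one. Let $P$ have distribution function $F$ and quantile function $q$. Its *spectral risk* [20] is
$$\rho_w(P)=\int_0^1w(u)q(u)\,du=\int_0^1g(F(x))\,dx,\qquad g(u)=\int_u^1w.$$
We also set
$$\psi_P(y)=\int_0^yw(F(x))\,dx,\qquad \sigma_w^2(P)=\mathrm{Var}_P(\psi_P).$$

Suppose that $w$ is Lipschitz. By Taylor's formula, the empirical law $P_n$, with distribution function $F_n$, satisfies
$$\rho_w(P_n)-\rho_w(P)=(P_n-P)\psi_P+O\Big(\int(F_n-F)^2\Big).$$
The batch estimator therefore has MSE $(\sigma_w^2(P)+O(n^{-1/2}))/n$, uniformly in $P$.

**Definition 3.** The class $\mathcal C_\Lambda$ consists of the finite functionals $\rho=\sup_w\{\rho_w-a(w)\}$, where $w$ ranges over spectra bounded by $\Lambda$ and $a(w)\in(-\infty,\infty]$.

By Kusuoka's representation [21, 22], these are the law-invariant convex risk measures that are $\Lambda$-Lipschitz in $L^1$. Such a measure is coherent if $a$ takes only the values $0$ and $\infty$.

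**Definition 4.** An *$s$-bit streaming estimator* has states $M_t\in\{0,1\}^s$ and an output $\hat\rho$, given by
$$M_0=0,\qquad M_t=\Phi_t(M_{t-1},\text{sample }t,\omega),\qquad \hat\rho=\Psi(M_n,\omega).$$
The random seed $\omega$ is independent of the data. The maps are arbitrary measurable functions, and may depend on $n$ and on the risk measure.

A stochastic approximation scheme with $k$ iterates, stored to $O(\log n)$ bits each, has $s=O(k\log n)$. The minimax error is
$$\mathcal R_{n,s}(\rho)=\inf_{\hat\rho}\sup_P\mathbb E(\hat\rho-\rho(P))^2,$$
where the infimum is over $s$-bit streaming estimators.

## 3 An Information Bound for Streaming Estimators

Let $b$ be uniform on $\{-1,1\}^K$. Given $b$, the samples are i.i.d. Each has a uniform *label* $J\in\{1,\dots,K\}$, an observed type, and a value $Y$. The two types are equally likely:

- a *hint* has $Y=b_J$;
- a *coin* has a random sign $Y$ with mean $\theta b_J$.

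Let $\mathbb P_\theta$ be the law of $(b,\omega,M_n)$. The score of the full sample at $\theta=0$ is
$$S=\sum_{\text{coins }i}b_{J_i}Y_i,$$
and $\mathbb E_0S^2=n/2$. Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and
$$\gamma(s,K)=\min\Big\{1,\ \frac sK\log^2\Big(2+\frac Ks\Big)\Big\}.$$

**Theorem 1.** *Let $n\ge K$ and $s\ge\log_2(n+1)$. There is an absolute constant $C$ such that every $s$-bit streaming estimator satisfies*
$$H^2(\mathbb P_\theta,\mathbb P_0)\le Cn\theta^2\gamma(s,K)\qquad\text{for }|\theta|\le1/4,\tag{1}$$
*and*
$$\mathbb E_0\big(\mathbb E_0[S\mid b,\omega,M_n]\big)^2\le Cn\,\gamma(s,K).\tag{2}$$

*Proof.* See Appendix A.

The left side of (2) is the Fisher information in the final state, for a decoder that is told $b$. Summing the coins of about $\min\{K,s/\log n\}$ fixed labels attains the bound up to logarithmic factors.

The idea of the proof is that a coin is useful only in combination with another sample of the same label. Such a sample lies within $B$ steps with probability about $B/K$. The memory can carry about a fraction $s/B$ of the samples over that distance. Each time scale $B$ therefore contributes a fraction of about $s/K$.

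**Remark 1.** The pair $(J,Y)$ takes $2K$ values. Its entropy does not depend on $b$, and decreases by at least $\theta/4$ as the parameter moves from $0$ to $\theta>0$. Under the conditions of Theorem 1, estimating entropy to a small accuracy $\epsilon$ with probability $2/3$ thus requires $n\gamma(s,K)\epsilon^2\ge c$. This matches the constant-space algorithm of [23], which was conjectured there to be nearly optimal, up to powers of $\log(K/\epsilon)$.

## 4 Conditional OCE Risk Estimation

**Theorem 2.** *Suppose Assumption 1 holds, $n\ge K$ and $s\ge C\log n$. Then*
$$\frac cn\Big(1+\frac{K}{s\log^2(2+K/s)}\Big)\le\mathcal R_{n,s}(\mathrm{oce}^\phi_K)\le C\log^2 n\,\Big(\frac1n+\frac{K\log n}{ns}+\frac{K^2}{n^2}\Big).$$
*In particular, $\mathcal R_{n,s}(\mathrm{oce}^\phi_K)=\tilde\Theta((1+K/s)/n)$ whenever $n\ge K\min\{K,s\}$.*

*Proof.* See Appendix B.

**Remark 2.** For $n\ge K^2$, unlimited memory gives MSE $\tilde O(1/n)$. Every recursion with a bounded number of registers is worse by a factor of about $K$, already for mean-variance risk. Below one register per scenario, memory and sample size are interchangeable up to logarithmic factors.

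## 5 Estimation of Law-Invariant Risk Measures

**Bounds for spectral risk.** We compare with the batch variance at each distribution. Let
$$\mathcal E_{n,s}(w)=\inf_{\hat\rho}\sup_P\big\{n\,\mathbb E(\hat\rho-\rho_w(P))^2-\sigma_w^2(P)\big\},$$
with the infimum again over $s$-bit streaming estimators.

**Theorem 3.** *Let $w$ be a Lipschitz spectrum and let $s\ge C\log n$.*

*(i) We have $\mathcal E_{n,s}(w)\le C\big((\log n/s)^4+n^{-1/16}\big)$.*

*(ii) If $w$ is not constant and $s\le cn^{1/16}$, then $\mathcal E_{n,s}(w)\ge cs^{-4}$.*

*Proof.* See Appendix C.

**Remark 3.** Part (i) assumes nothing about densities or atoms. A constant number of registers gives MSE $O(1/n)$. Any number of registers tending to infinity gives the batch asymptotic variance. Part (ii) excludes only the expectation.

**Bounds for general convex risk.** For a supremum of spectral risk measures, limited memory can destroy the rate itself.

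**Theorem 4.**

*(i) For $s\ge C\log n$, there is an $s$-bit streaming algorithm that outputs a distribution $\tilde P$ such that, for all $P$ and $\Lambda$,*
$$\mathbb E\sup_{\rho\in\mathcal C_\Lambda}\big(\rho(\tilde P)-\rho(P)\big)^2\le C\Lambda^2\big(n^{-1}+s^{-4}\big).$$

*(ii) There is a coherent $\rho^\star\in\mathcal C_2$ with the following property. For all $n$ and $s$, and every $s$-bit streaming estimator, some $P$ satisfies*
$$\mathbb P\big(|\hat\rho-\rho^\star(P)|\ge c\,(s+\log n)^{-2}\big)\ge2/5.$$
*Moreover, $\mathcal R_{n,s}(\rho^\star)=\Theta(n^{-1}+s^{-4})$ for $s\ge C\log n$.*

*Proof.* See Appendix D.

**Remark 4.** Memory of order $n^{1/4}$ bits is thus necessary and sufficient for the batch rate over the whole class. With a bounded number of registers, the error for $\rho^\star$ is at least of order $\log^{-2}n$. The measure $\rho^\star$ comes from a counting argument and is not explicit.

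## 6 Conclusions and future work

The agreement between batch and streaming rates for OCE risk does not extend to all convex risk measures. Limited memory multiplies the error for conditional OCE risk, adds to the asymptotic variance for spectral risk, and limits the attainable accuracy for general coherent risk.

Logarithmic gaps remain in Theorems 2 and 3, and we have not optimized the range of $s$ in Theorem 3. Unbounded losses, continuous scenario variables and Markovian samples are natural next cases.

## References

[1] P. Artzner, F. Delbaen, J.-M. Eber, D. Heath. Coherent measures of risk. *Mathematical Finance*, 1999.

[2] H. Föllmer, A. Schied. Convex measures of risk and trading constraints. *Finance and Stochastics*, 2002.

[3] A. Ghosh, Prashanth L.A., K. Jagannathan. Concentration bounds for optimized certainty equivalent risk estimation. arXiv:2405.20933.

[4] A. Ben-Tal, M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 2007.

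[5] A. K. Pandey, Prashanth L.A., S. P. Bhat. Estimation of spectral risk measures. *AAAI*, 2021.

[6] Prashanth L.A., S. P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. *JMLR*, 2022.

[7] D. Bartl, L. Tangpi. Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479.

[8] S. Gupte, Prashanth L.A., S. P. Bhat. Optimized certainty equivalent risk minimization using samples: algorithms, convergence rates, and applications. arXiv:2608.07113.

[9] O. Bardou, N. Frikha, G. Pagès. Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods and Applications*, 2009.

[10] J. Dunkel, S. Weber. Stochastic root finding and efficient estimation of convex risk measures. *Operations Research*, 2010.

[11] A.-M. Hamm, T. Salfeld, S. Weber. Stochastic root finding for optimized certainty equivalents. *Winter Simulation Conference*, 2013.

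[12] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[13] R. Frongillo, I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.

[14] A. Andoni, C. Burns, Y. Li, S. Mahabadi, D. Woodruff. Streaming complexity of SVMs. arXiv:2007.03633.

[15] M. Crouch, A. McGregor, G. Valiant, D. Woodruff. Stochastic streams: sample complexity vs. space complexity. *ESA*, 2016.

[16] I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.

[17] Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.

[18] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

[19] A. Kaspi. Two-way source coding with a fidelity criterion. *IEEE Transactions on Information Theory*, 1985.

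[20] C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking and Finance*, 2002.

[21] S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 2001.

[22] M. Frittelli, E. Rosazza Gianin. Law invariant convex risk measures. *Advances in Mathematical Economics*, 2005.

[23] M. Aliakbarpour, A. McGregor, J. Nelson, E. Waingarten. Estimation of entropy in constant space with improved sample complexity. *NeurIPS*, 2022.

[24] A. El Gamal, Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

[25] A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

[26] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[27] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 1967.

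## Appendix A. Proof of Theorem 1

We use two standard facts: $H^2\le\mathrm{KL}$, and a sign with mean $m$ has divergence at most $m^2$ from a fair sign. The following lemma handles one block of the stream.

**Lemma 1.** *Consider the following random variables.*

- *$z_1,\dots,z_N$ are i.i.d. and symmetric on $\{-1,0,1\}$, with $\mathbb P(z_j\ne0)=\beta$.*
- *$M$ takes at most $e^h$ values and may depend on $z$.*
- *$T\subseteq\{1,\dots,N\}$ is independent of $(M,z)$ and contains each index independently with probability $\alpha$.*
- *Given $(M,z,T)$, the $y_j$ with $j\in T$ are independent signs with means $\theta z_j$. The other $y_j$ are zero.*
- *$M'$ is a function of $(M,T,y)$ and takes at most $e^h$ values.*

*Let $\Pi_\theta$ be the conditional law of $M'$ given $(M,z,T)$, and let $\Pi_0$ be the corresponding law with fair signs. For $|\theta|\le1/4$,*
$$\mathbb E\,\mathrm{KL}(\Pi_\theta\|\Pi_0)\le12\,\theta^2(\alpha+\beta)h.$$

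*Proof.* All mutual informations are conditional on $T$. Given $T$, the pairs $(z_j,y_j)$ are independent, and the signs $y_j$, $j\in T$, are fair. Since $\Pi_0$ does not depend on $z$, data processing gives
$$\mathbb E\,\mathrm{KL}(\Pi_\theta\|\Pi_0)\le I(M';z\mid M)+I(M;y).$$
Set $A_j=(M,z_{<j},y_{>j})$. By the chain rule,
$$I(M';z\mid M)\le\sum_j\big[I(M';z_j\mid A_j)+I(y_{>j};z_j\mid M,z_{<j})\big],$$
$$I(M;y)=\sum_j\big[I(A_j;y_j)-I(z_{<j};y_j\mid M,y_{>j})\big].$$
The Csiszár sum identity [24, Section 2.3] states that the last terms in these two displays have equal sums. Hence
$$\mathbb E\,\mathrm{KL}(\Pi_\theta\|\Pi_0)\le\sum_j\big[I(A_j;y_j)+I(M';z_j\mid A_j)\big].\tag{3}$$

Given $T$, we have the Markov chains $A_j-z_j-y_j$ and $z_j-(A_j,y_j)-M'$. The second holds because $y_{<j}$ is generated from $z_{<j}$ by independent noise. In particular, an index $j\notin T$ contributes nothing to (3).

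Let $q_j$ be the conditional law of $z_j$ given $(A_j,T)$. Let $m_j$ be its mean and $\kappa_j$ its divergence from the law of $z_j$. Pinsker's inequality and the Donsker–Varadhan inequality give
$$m_j^2\le2\kappa_j,\qquad q_j(z_j\ne0)\le\kappa_j+\log(1+\beta(e-1))\le\kappa_j+2\beta.$$
The first of these yields
$$I(A_j;y_j)\le2\theta^2\,\mathbb E[\mathbf 1_{j\in T}\kappa_j].\tag{4}$$

Now fix $(A_j,T)$, and let $\iota_j\le1$ be the mutual information between $M'$ and $y_j$ under this conditioning. Suppose $j\in T$, and put $\Delta=\mathbb E[y_j\mid M']-\mathbb E y_j$. Bayes' formula and the second Markov chain give
$$\mathbb P(z_j=z\mid M')=q_j(z)\Big(1+\Delta\,\frac{\theta(z-m_j)}{1-\theta^2m_j^2}\Big).$$
By Pinsker's inequality, $\mathbb E\Delta^2\le2\iota_j$. Bounding the divergence by the $\chi^2$-divergence and removing the conditioning, we obtain
$$I(M';z_j\mid A_j)\le3\theta^2\,\mathbb E\big[\mathbf 1_{j\in T}\min\{1,\kappa_j+2\beta\}\,\iota_j\big].\tag{5}$$

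It remains to bound the sums of $\kappa_j$ and $\iota_j$. The two Markov chains and the chain rule give
$$\sum_j\big[\mathbb E\kappa_j-I(A_j;y_j)\big]=\sum_jI(M;z_j\mid z_{<j},y)=I(M;z\mid y)\le h,$$
$$\sum_j\big[\mathbb E\iota_j-I(M';z_j\mid A_j)\big]=\sum_jI(M';y_j\mid M,z,y_{>j})=I(M';y\mid M,z)\le h.$$
In the first line we added $y_{<j}$ to the conditioning, and in the second we added $z_{>j}$. Neither changes the relevant conditional law. By (4) and (5), the subtracted terms are at most $\mathbb E\kappa_j/2$ and $\mathbb E\iota_j/2$. Thus $\sum_j\mathbb E\kappa_j\le2h$ and $\sum_j\mathbb E\iota_j\le2h$.

Finally, $\kappa_j$ is a function of $A_j$ and $T\cap\{j+1,\dots,N\}$, so it is independent of the event $j\in T$. The right side of (3) is therefore at most
$$5\theta^2\alpha\sum_j\mathbb E\kappa_j+6\theta^2\beta\sum_j\mathbb E\iota_j\le12\theta^2(\alpha+\beta)h.\qquad\square$$

We now prove Theorem 1. The full sample gives $H^2\le n\theta^2$, which settles (1) when $s>K$. Assume $s\le K$. It suffices to treat a fixed seed.

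**Continuous time.** Put $B_\ell=2^\ell s$, and choose $\ell^*$ with $K/2<B_{\ell^*}\le K$. Choose a multiple $\tau\in[2n,3n]$ of $B_{\ell^*}$. For $0\le\ell\le\ell^*$, divide $[0,\tau)$ into *level-$\ell$ blocks* of length $B_\ell$.

Let the samples arrive at the points of a unit-rate Poisson process. Add a sample counter to the state, and freeze the state after $n$ samples. There are now at most $2^{2s}$ states. At least $n$ samples arrive with probability at least $1/2$, independently of $b$ and of the sample sequence. Hence it suffices to prove (1) for $b$ and the state at time $\tau$, at the cost of a factor two.

**Intermediate experiments.** Call a coin *biased* if its mean is $\theta b_J$. Call it *$\ell$-repeated* if its level-$\ell$ block contains another sample with the same label. We define experiments by specifying the biased coins; all other coins are fair.

- In $\mathsf E_\ell$, the $\ell$-repeated coins are biased.
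- In $\mathsf E_{\ell+1/2}$, these coins are biased, and so are the $(\ell+1)$-repeated coins that lie in the second half of their level-$(\ell+1)$ block.

Consider the $2\ell^*+2$ steps of the sequence
$$\text{all fair},\quad\mathsf E_0,\quad\mathsf E_{1/2},\quad\mathsf E_1,\quad\dots,\quad\mathsf E_{\ell^*},\quad\text{all biased}.$$
We claim that at each step the new law of $b$ and the final state has divergence at most $C\theta^2ns/K$ from the old law. The triangle inequality for $H$ then gives (1).

For the first step, the expected number of $0$-repeated coins is at most $\tau s/(2K)$. So the claim holds even for the full data.

**The other steps.** Each remaining step changes coins in a family of level-$\ell$ blocks. These are the second halves of the level-$(\ell+1)$ blocks, their first halves, or, in the last step, all blocks of level $\ell^*$.

Let $W$ consist of $b$ and all arrival times, labels and types. Its law is the same in every experiment. Given $W$, the states at the level-$\ell$ boundaries form a Markov chain. By the chain rule and data processing, it suffices to sum the expected divergences between the new and old transition laws over the changed blocks. Expectations are taken in the new experiment.

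Fix a changed block, with entering state $M$ and leaving state $M'$. Call a label *free* if it does not occur in the block, or occurs exactly once, as a coin. Let $T$ be the set of free labels that occur. Let $V$ record the set of free labels and all samples in the block with other labels, including their times. For each free label, let $V$ also record an independent uniform time, at which its coin arrives if there is one.

The coins recorded in $V$ are biased in both experiments. By convexity, conditioning on $V$ can only increase the expected divergence.

For a free label $j$, put $z_j=b_j$ if $j$ occurs in the other half of the level-$(\ell+1)$ block, and $z_j=0$ otherwise. In the last step, put $z_j=b_j$ always. We check the hypotheses of Lemma 1, conditionally on $V$.

1. The signs and arrival processes of different labels are independent. So the $z_j$ are i.i.d. and symmetric, with $\beta\le2B_\ell/K$.
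2. Each free label belongs to $T$ independently, with probability $\alpha\le B_\ell/(2K)$.
3. The set $T$ is independent of $(M,z)$. Indeed, $z$ depends only on $b$ and on arrivals outside the block. Also, whether a coin before the block is biased is determined by arrivals before the block. This is why second halves are changed before first halves.
4. The coin with label $j\in T$ has mean $\theta z_j$ in the new experiment and is fair in the old one. The state $M'$ is a function of $M$, $T$ and these coins.

Lemma 1 with $h=2s$ bounds the contribution of the block by $72\theta^2sB_\ell/K$. There are at most $3n/B_\ell$ blocks. This proves the claim, and hence (1).

**Fisher information.** Fix $(b,\omega)$ and let $p_\theta(m)$ be the probability that $M_n=m$. These are polynomials in $\theta$, and $p_0'(m)=\mathbb E_0[S\mathbf 1_{M_n=m}\mid b,\omega]$. Dividing (1) by $\theta^2$ and letting $\theta\to0$ bounds the average of $\frac14\sum_mp_0'(m)^2/p_0(m)$. This is (2). $\square$

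## Appendix B. Proof of Theorem 2

**Lower bound.** In the model of Section 3, set $Z=J$ and $X=(1+Y)/2$. Let $O(p)$ be the OCE risk of a Bernoulli$(p)$ loss. The conditional OCE risk is
$$\rho(b,\theta)=\frac1K\sum_jO\Big(\frac12+b_j\frac{1+\theta}4\Big).$$
The function $O$ is concave and Lipschitz, because it is a minimum over $\xi\in[0,1]$ of affine functions with bounded slopes.

It is not affine on $[1/4,3/4]$. Otherwise, a minimizer $\xi\in[0,1]$ for $p=1/2$ would be a minimizer throughout this interval. Then $p\phi'(1-\xi)+(1-p)\phi'(-\xi)=1$ for all such $p$, so $\phi'(1-\xi)=\phi'(-\xi)$. This contradicts strong convexity.

Let $\Delta(b)=\rho(b,0)-\rho(b,\theta)$, with $0<\theta\le1/4$. Then $|\Delta(b)|\le C\theta$, and concavity gives
$$\mathbb E\Delta(b)\ge\frac\theta8\big(O'_+(1/4)-O'_-(3/4)\big)=:2c_0\theta>0.$$
Therefore $\mathbb P(\Delta(b)\ge c_0\theta)\ge c_1$ for some $c_1>0$.

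Take $\theta=c_2(n\gamma(s,K))^{-1/2}$ with $c_2$ small. Since $n\ge K$, we have $\theta\le1/4$. By (1), the laws $\mathbb P_0$ and $\mathbb P_\theta$ can be coupled to agree with probability at least $1-c_1/2$. When they agree and $\Delta(b)\ge c_0\theta$, one of the two estimation errors is at least $c_0\theta/2$. The two average MSEs thus sum to at least $c\theta^2$, as required.

**Upper bound.** In this and the later algorithms, real quantities are rounded down to multiples of $n^{-3}$, so a register takes $O(\log n)$ bits. Rounding adds $O(n^{-3})$ to each average or one-step recursion. This is absorbed in the bounds, and we omit it. We may also assume that $n$ is large.

Write $\rho=\mathrm{oce}^\phi_K(P)$, $f(\xi,x)=\xi+\phi(x-\xi)$, $p_z=P(Z=z)$ and $F_z(\xi)=\mathbb E[f(\xi,X)\mid Z=z]$. To *track* a scenario $z$, start at $\xi_z=0$ and, on its $t$-th sample, set
$$\xi_z\leftarrow\mathrm{proj}_{[0,1]}\Big(\xi_z-\frac{1-\phi'(X-\xi_z)}{\mu t}\Big).$$
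For a strongly convex objective with bounded stochastic gradients, this recursion has expected squared distance at most $C/(t+1)$ from the minimizer [25, Lemma 1]. After a window whose length is Poisson with mean $m$, smoothness therefore gives
$$\mathbb E[F_z(\xi_z)-\min F_z]\le\frac C{1+mp_z}.\tag{6}$$
Put $U(m)=\sum_zp_z\mathbb EF_z(\xi_z)$. Then $U(0)=\mathbb E\phi(X)$ and $0\le U(m)-\rho\le CK/m$. We estimate $U$ by a multilevel sum, as in [26].

Let $r=\min\{K,\lfloor s/(C'\log n)\rfloor\}\ge1$, with $C'$ a sufficiently large constant. Divide the scenarios into $r$ groups of size $a=\lceil K/r\rceil$, adding scenarios of probability zero if needed. A *trial at level $\ell\ge1$* has three steps.

1. Select one scenario uniformly and independently from each group.
2. Track the selected scenarios through two consecutive Poisson windows, with means $2^{\ell-1}-1$ and $2^{\ell-1}$. Let $\xi_z'$ and $\xi_z''$ be the iterates at the ends of these windows.
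3. On a further Poisson window with mean $2^\ell$, compute
$$D_z=2^{-\ell}\sum_i\mathbf 1_{Z_i=z}\big[f(\xi_z'',X_i)-f(\xi_z',X_i)\big].$$
Return $a\sum_{z\text{ selected}}D_z$.

A trial uses $O(r)$ registers, and its mean is $U(2^\ell-1)-U(2^{\ell-1}-1)$. Since $f$ is bounded, (6) gives
$$\mathbb ED_z^2\le Cp_z2^{-\ell}+p_z^2\,\mathbb E\big(F_z(\xi_z'')-F_z(\xi_z')\big)^2\le Cp_z2^{-\ell}.$$
Poisson windows make the groups independent. So the variance of a trial is at most $a\sum_z\mathbb ED_z^2\le Ca2^{-\ell}$.

Let $\bar\ell$ be the largest integer with $\bar\ell\,2^{\bar\ell+1}\le n/4$. Estimate $U(0)$ from $\lfloor n/2\rfloor$ samples. For each $\ell\le\bar\ell$, add the average of $2^{\bar\ell-\ell}$ trials at level $\ell$. The resulting variance is at most $Ca\log^2n/n$, and the bias is at most $CK\log n/n$.

The windows exceed the sample budget with probability at most $e^{-cn}$. In that case, output zero. This proves the upper bound. $\square$

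## Appendix C. Proof of Theorem 3

### Part (i)

Extend $w$ to $\mathbb R$ by constants, so that $g'=-w$ is bounded and Lipschitz. Let $k\ge1$ be the integer part of $\min\{n^{1/16},s/(C'\log n)\}$, with $C'$ a sufficiently large constant. Intervals are open on the left and closed on the right. The final output is clipped to $[0,1]$.

**A coarse partition.** Scan the $k^2$ grid intervals of length $k^{-2}$ from left to right. Estimate the mass of each from $\lceil\sqrt n\rceil$ fresh samples. Merge consecutive intervals greedily, as long as length plus estimated mass stays at most $1/k$.

With probability at least $1-2k^2e^{-2n^{1/8}}$, all estimates are accurate to $k^{-3}$. On this event there are at most $6k+1$ cells, and each cell $I$ satisfies
$$|I|\,P(I)\le2k^{-2}.\tag{7}$$
Stop and output zero if there are more cells. The exceptional event contributes negligibly to the MSE, so we condition on a partition satisfying (7).

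**The estimator.** Put $Q=\lfloor n^{3/16}\rfloor$ and $N=Q^2$. Split each cell $I$ into equal intervals $I_1,\dots,I_N$. For an interval $A$, write $R_A(y)=\int_A\mathbf 1_{y\le x}\,dx$, so that $PR_A=\int_AF$.

Round $t$ treats $I_t=(a,a+\lambda]$ for all cells $I$ in parallel.

1. Estimate $F(a)$ by the empirical frequency $u$ in $Q^3$ samples. Set $v_{I,t}=g'(u)$ and $\tilde g(x)=g(x)-v_{I,t}x$.
2. For $i=1,\dots,Q$, let $\hat p_i$ be the frequency of $(a,a+i\lambda/Q]$ in $Q^2$ fresh samples. Estimate $c_{I,t}=\int_{I_t}\tilde g(F)$ by $\hat c_{I,t}=\frac\lambda Q\sum_i\tilde g(u+\hat p_i)$.
3. Read $m$ further samples, with empirical law $\hat P_t$.

Take $m$ as large as the budget allows, so that $Nm=n-O(n^{15/16})$. With $\bar v_I=\frac1N\sum_tv_{I,t}$, define
$$e_t=\sum_I(v_{I,t}-v_{I,1})(NR_{I_t}-R_I),\qquad\chi_t=\sum_I\bar v_IR_I+e_t,$$
$$\hat\rho=\sum_{I,t}\hat c_{I,t}+\frac1N\sum_t\hat P_t\chi_t.$$
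The function $e_t$ is known before step 3 of round $t$. The sums $\sum_tv_{I,t}$ and $\sum_t\hat P_tR_I$ are accumulated separately and multiplied at the end. So $O(k)$ registers suffice.

The average $\bar\chi=\frac1N\sum_t\chi_t$ equals $\sum_{I,t}v_{I,t}R_{I_t}$. Hence $\rho_w(P)=\sum c_{I,t}+P\bar\chi$, and
$$\hat\rho-\rho_w(P)=\sum_{I,t}(\hat c_{I,t}-c_{I,t})+\frac1N\sum_t(\hat P_t-P)\chi_t.\tag{8}$$

**The first term of (8).** Put $p=P(I_t)$, $\delta_0=|u-F(a)|$ and $\delta_i=|\hat p_i-\mathbb E\hat p_i|$. We have $|\tilde g'(x)|\le C|x-u|$. Bounding the Riemann sum error by the total variation of $\tilde g(F)$ gives
$$|\hat c_{I,t}-c_{I,t}|\le\frac{C\lambda}Q\Big(p(p+\delta_0)+\sum_{i=1}^Q(\delta_0+\delta_i)(p+\delta_0+\delta_i)\Big).$$
Binomial moments give $\|\delta_0\|_4^2\le CQ^{-3}$ and $\|\delta_i\|_4^2\le C(pQ^{-2}+Q^{-3})$. Thus
$$\|\hat c_{I,t}-c_{I,t}\|_2\le C\lambda(p/Q+Q^{-3}).$$
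Since $\lambda\le Q^{-2}$, the first term of (8) has $L^2$ norm at most $CQ^{-3}\le Cn^{-9/16}$.

**The second term of (8).** Condition on the samples in steps 1 and 2 of all rounds. The term is centered, and its variance is
$$\frac1{N^2m}\sum_t\mathrm{Var}_P\chi_t\le\frac1{Nm}\Big(\mathrm{Var}_P\bar\chi+\max_t\|e_t\|_\infty^2\Big).$$
Outside an event of probability $O(n^{-2})$, every $\delta_0$ is at most $n^{-1/8}$. The function $NR_{I_t}-R_I$ vanishes outside $I$ and is bounded by $|I|$. Using (7), we get
$$\|e_t\|_\infty\le C(k^{-2}+n^{-1/8}),$$
$$\|\bar\chi-\psi_P+\psi_P(1)\|_\infty\le C\sum_{I,t}|I_t|\big(P(I_t)+n^{-1/8}\big)\le Cn^{-1/8}.$$
Combining the two terms gives
$$n\,\mathbb E(\hat\rho-\rho_w(P))^2\le\sigma_w^2(P)+C(k^{-4}+n^{-1/16}).\qquad\square$$

### Part (ii)

We may assume that the estimator's MSE is at most $(\sigma_w^2(P)+1)/n$ at every $P$, since otherwise there is nothing to prove. Its bias $B(P)$ then satisfies $|B(P)|\le C/\sqrt n$. Let $K=\lceil C_1s\rceil$, where $C_1$ is a large constant chosen below.

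**A family with hidden signs.** For $1\le j\le K$, put
$$a_j=\tfrac12\Big[w\Big(\tfrac{j-5/8}K\Big)-w\Big(\tfrac{j-7/8}K\Big)\Big],\qquad a_j'=\tfrac12\Big[w\Big(\tfrac{j-1/8}K\Big)-w\Big(\tfrac{j-3/8}K\Big)\Big],$$
and $\eta_j=\min\{a_j,a_j'\}/(3K)$. Place three points in $[(j-1)/K,j/K)$ with successive gaps $\eta_j/a_j$ and $\eta_j/a_j'$. Let the points coincide if $\eta_j=0$.

Take the model of Section 3 with $\theta=0$. Map a sample with label $j$ to the middle point if $Y=-1$, and to a uniformly chosen outer point if $Y=1$. Let $P_b$ be the resulting law. On the two gaps, its distribution function equals
$$\frac{j-3/4+b_j/8}K\qquad\text{and}\qquad\frac{j-1/4-b_j/8}K.$$

Let $\psi_0$ be the average of $\psi_{P_b}$ over $b$, and put $e_b=\psi_{P_b}-\psi_0$. The slope of $e_b$ is $b_ja_j$ on the first gap, $-b_ja_j'$ on the second, and zero between triples. Hence $e_b$ equals $b_j\eta_j$ at the $j$-th middle point and vanishes at the outer points. It follows that
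$$\|e_b\|_\infty\le CK^{-2},\qquad\mathbb E\big[e_b(X)\,b_JY\mathbf 1_{\rm coin}\big]=-\frac1{4K}\sum_j\eta_j=:-\eta.\tag{9}$$

As $K\to\infty$, the sum $\sum_j\min\{a_j,a_j'\}$ tends to $\frac18\int_0^1w'>0$. This is clear for continuous $w'$, and follows in general by approximating $w'$ in $L^1$. So $\eta\ge c_0K^{-2}$ once $C_1$ is large.

**A small perturbation.** Let $N\le3K$ be the number of support points. Draw a probability vector $h$ on these points, with its first $N-1$ coordinates independent and uniform on $[0,1/N]$. For a small constant $c_1\le1$, put
$$\epsilon=c_1K^{-3},\qquad P=(1-\epsilon)P_b+\epsilon h.$$
For fixed $h$, we simulate $P$ by replacing each sample with a draw from $h$ with probability $\epsilon$. The simulation does not use $b$, and its randomness is included in the seed.

Write $\bar\psi_P=\psi_P-P\psi_P$. Define the signed measure $\nu=\bar\psi_{P_b}P_b$, which has total mass zero, and let $\zeta=d\nu/dP$. Every support point has $P_b$-mass at least $1/(8K)$. So, on the support,
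$$|\zeta-\bar\psi_{P_b}|+|\zeta-\bar\psi_P|\le CK\epsilon=Cc_1K^{-2}.\tag{10}$$

Let $G=n(\hat\rho-\rho_w(P))-\sum_i\zeta(X_i)$, and let $\partial_\nu$ denote differentiation with respect to $P$ in the direction $\nu$. The mean of $\hat\rho$ is a polynomial in $P$, and
$$\mathbb E_P\Big[\hat\rho\sum_i\zeta(X_i)\Big]=\partial_\nu\mathbb E_P\hat\rho=\partial_\nu B+P(\bar\psi_P\zeta).$$
Expanding $G^2$ therefore gives
$$n\,\mathbb E_P(\hat\rho-\rho_w(P))^2-\sigma_w^2(P)=\frac1n\mathbb E_PG^2+2\partial_\nu B-P(\zeta-\bar\psi_P)^2.\tag{11}$$

We average (11) over $b$ and $h$, as in the proof of the van Trees inequality. By (10), the last term is at most $Cc_1^2K^{-4}$ in absolute value. Also, $\partial_\nu B=\epsilon^{-1}\sum_{i<N}\nu_i\,\partial B/\partial h_i$. Integrating each derivative over its own coordinate gives
$$|\mathbb E_h\partial_\nu B|\le2N\epsilon^{-1}\|\nu\|_1\sup|B|\le\frac{CK^4}{c_1\sqrt n}.\tag{12}$$

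**The effect of limited memory.** Fix $h$. In this step, expectations and norms include the average over $b$.

Let $\tilde\psi_0$ be $\psi_0$ rounded to multiples of $1/n$. Add to the state a register holding $\sum_i\tilde\psi_0(X_i)$. The enlarged state has $O(s)$ bits. Put $d=\zeta-\tilde\psi_0$ and
$$D=\sum_i\big(d(X_i)-Pd\big),\qquad R=G+D.$$
Then $R=n(\hat\rho-\rho_w(P))-\sum_i\tilde\psi_0(X_i)-nPd$ is a function of $b$, the seed and the enlarged final state.

Up to an additive constant depending on $b$, we have $d=e_b+O(c_1K^{-2}+1/n)$. For small $c_1$ and $n\ge K^{16}$, (9) gives
$$\|D\|_2\le CK^{-2}\sqrt n,\qquad|\mathbb E[DS]|\ge n\eta/2.$$
By (2), $|\mathbb E[RS]|\le\delta\sqrt n\,\|R\|_2$, where $\delta\to0$ as $C_1\to\infty$. Since $D=R-G$ and $\|S\|_2\le\sqrt n$,
$$n\eta/2\le\delta\sqrt n\,(\|D\|_2+\|G\|_2)+\sqrt n\,\|G\|_2.$$
Choose $C_1$ so large that $\delta\le1$ and $\delta\|D\|_2\le\eta\sqrt n/4$. Then $\mathbb EG^2/n\ge\eta^2/64$.

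Together with (12), this shows that the average of (11) is at least
$$\frac{c_0^2}{64K^4}-\frac{Cc_1^2}{K^4}-\frac{CK^4}{c_1\sqrt n}.$$
Choose $c_1$ small, and then take the constant in $s\le cn^{1/16}$ small. The average is at least $cK^{-4}$, so some $P$ gives the claimed bound. $\square$

## Appendix D. Proof of Theorem 4

### Part (i)

Let $\pi_P(t)=\mathbb E_P(X-t)^+$. The variational formula for CVaR reads
$$\int_u^1q=\min_{t\in[0,1]}\{(1-u)t+\pi_P(t)\}.$$
For a spectrum bounded by $\Lambda$, the risk $\rho_w$ is an integral of these quantities against a measure of mass at most $\Lambda$. Hence every $\rho\in\mathcal C_\Lambda$ satisfies
$$|\rho(P)-\rho(P')|\le\Lambda\|\pi_P-\pi_{P'}\|_\infty.\tag{13}$$

For a dyadic interval $I$, let $\Delta_I$ be the symmetric tent of height one on $I$, and put $y_I=P\Delta_I$. Successive linear interpolation gives the Faber–Schauder expansion
$$\pi_P(t)=(1-t)\,\mathbb EX-\frac14\sum_{j\ge0}2^{-j}\sum_{|I|=2^{-j}}y_I\Delta_I(t).$$
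At each level, $\sum_Iy_I\le1$.

Estimate $\mathbb EX$ from half of the samples. For each $j$ with $2^j\le\sqrt n$, estimate the coefficients one at a time, each by an average $\hat y_I$ of $n_j=\lfloor n2^{-3j/2}/8\rfloor$ fresh samples. This takes at most $n/2$ samples. At level $j$, we have $\sum_I\mathrm{Var}(\hat y_I)\le1/n_j$.

We quantize by level, in the manner of [27]. Choose $2^{j_0}$ comparable to a small multiple of $s$, and put $Z_j=2^{2j_0-j+|j-j_0|/2}$. Store $z_I=\lfloor Z_j\hat y_I\rfloor$, unless this would take the sum at level $j$ above $2Z_j$. In that case, store zero.

The number of possible contents of level $j$ is $\binom{2^j+\lfloor2Z_j\rfloor}{2^j}$. Its logarithm is at most $C2^{j_0-|j-j_0|/2}(1+|j-j_0|)$. So $C2^{j_0}+O(\log n)\le s$ bits suffice.

At level $j$,
$$\max_I\Big|\frac{z_I}{Z_j}-y_I\Big|\le\frac1{Z_j}+\max_I|\hat y_I-y_I|+\mathbf 1\Big\{\sum_I\hat y_I>2\Big\}.$$
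Each of the last two terms has $L^2$ norm at most $n_j^{-1/2}$, the second by Chebyshev's inequality. The omitted levels contribute $O(n^{-1/2})$. The reconstructed function $\tilde\pi$ thus satisfies
$$\big(\mathbb E\|\tilde\pi-\pi_P\|_\infty^2\big)^{1/2}\le Cn^{-1/2}+\sum_j2^{-j}\big(Z_j^{-1}+2n_j^{-1/2}\big)\le C(n^{-1/2}+s^{-2}).$$
Output a law $\tilde P$ minimizing $\|\pi_{\tilde P}-\tilde\pi\|_\infty$, and apply (13). $\square$

### Part (ii)

**Separated spectra.** Let $k$ range over sufficiently large powers of four. By greedy packing, there is a set $\mathcal B_k\subset\{0,1\}^k$ of at least $2^{k/4}$ vectors, each of weight $k/2$, with pairwise Hamming distances at least $k/8$.

For $b\in\mathcal B_k$, divide $[0,1]$ into $k$ equal intervals and halve the $j$-th one when $b_j=1$. Let $e_b$ be the step function obtained by averaging $u\mapsto u-1/2$ over this partition. It is nondecreasing and has mean zero. Its $L^2$ norm lies in $[1/4,1/2]$ and depends only on $k$.

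Put $\hat e_b=e_b/\|e_b\|_2$. Then $w_b=1+\hat e_b/2$ is a spectrum bounded by two. Let $P_b$ have quantile function $1/2+e_b$. It is supported on the positive multiples of $1/(4k)$.

For distinct $b\in\mathcal B_k$ and $b'\in\mathcal B_{k'}$, we claim that
$$\|\hat e_b-\hat e_{b'}\|_2^2\ge\frac1{128k^2}.\tag{14}$$
Suppose one function is constant on an interval of length $\lambda$, while the averages of the other over its two halves differ by at least $\lambda/2$. That interval contributes at least $\lambda^3/16$ to the squared distance. If $k=k'$, there are at least $k/8$ such intervals with $\lambda=1/k$. If $k\ne k'$, every dyadic interval with $\lambda=1/(2\min\{k,k'\})$ qualifies. This proves (14).

Given subsets $\mathcal S_k\subseteq\mathcal B_k$, define
$$\rho^\star=\sup\Big\{\rho_{w_b}:b\in\bigcup_k\mathcal S_k\Big\}.$$
We have
$$\rho_{w_{b'}}(P_b)=\tfrac12+\tfrac12\|e_b\|_2\big(1-\tfrac12\|\hat e_b-\hat e_{b'}\|_2^2\big).$$
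So $\rho^\star(P_b)$ equals $v_k=\frac12+\frac12\|e_b\|_2$ when $b\in\mathcal S_k$, and is at most $v_k-ck^{-2}$ otherwise. An estimate with error below $ck^{-2}/2$ therefore decides membership in $\mathcal S_k$.

**Choice of the subsets.** We use a Shannon-type counting argument. Consider deterministic streaming programs over these $4k$ symbols, with at most $2^{k/10}$ states, at most $2^{k/10}$ steps and a binary output. There are at most $\exp(Ck^22^{k/5})$ of them.

Choose $\mathcal S_k$ uniformly at random. For a fixed program, the probabilities of deciding membership wrongly under $P_b$ are independent over $b$. They lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality, their average is below $2/5$ with probability at most $\exp(-2^{k/4}/50)$.

For large $k$, a union bound gives a set $\mathcal S_k$ on which every program has average error at least $2/5$. Such a set is nonempty. Fix one for each $k$. The resulting $\rho^\star$ is coherent and belongs to $\mathcal C_2$.

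Given $n$ and $s$, take the smallest admissible $k\ge10\max\{s,\log_2n\}$. For each seed, thresholding the estimator gives one of the programs above. Averaging over the seed, we find a $b$ for which the estimation error is at least $ck^{-2}/2$ with probability at least $2/5$. Since $k\le C(s+\log n)$, this is the first assertion.

**The term $1/n$.** For a Bernoulli$(p)$ loss, $p\le\rho^\star\le2p$. The risk therefore increases by at least $1/4$ between $p=1/4$ and $p=3/4$. Divide this range into $\lceil10\sqrt n\rceil$ equal intervals. On one of them, the risk increases by at least $c/\sqrt n$. The $n$-sample laws at its endpoints are within total variation distance $1/2$. The two-point bound gives $\mathcal R_{n,s}(\rho^\star)\ge c/n$. With the first assertion and part (i), this completes the proof. $\square$
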